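# How Close Can the Generic PAC-Bayes Theorem Come to the Conjectured PAC-Bayes-kl Bound?

Claude

*Autonomous unpublished manuscript*

## Abstract

The generic PAC-Bayes theorem turns each convex function $\Delta$ into a generalisation bound. Foong, Bruinsma, Burt and Turner (2021) proved that no $\Delta$ beats the *conjectured PAC-Bayes-kl bound*. They asked whether this lower bound can be attained in expectation over a random dataset and, if not, how closely it can be approached. We answer both questions. For every sample size $N$, we characterise exactly which bounds the generic theorem can deliver, and we give a necessary and sufficient condition for attainment. We then determine the size of the gap. For failure probability $\delta\le 1/e$, its worst case over learning problems is $(\gamma_\delta+o(1))/(2\sqrt N)$, where $\gamma_\delta$ solves an explicit equation, and one explicit $\Delta$ achieves this on all datasets simultaneously. When the empirical risk and the normalised complexity term have a fixed joint density, the gap has order $(\log N)/N$. We find its leading constant and, for Lipschitz densities of compact support, the next term.

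## 1 Introduction

Many PAC-Bayes bounds, including those of Langford and Seeger (2001) and Catoni (2007), are instances of one theorem of Germain et al. (2009), whose free parameter is a convex function $\Delta$. Foong et al. (2021) found the best $\Delta$ for a *fixed* dataset. It gives the PAC-Bayes-kl bound with the term $\log(2\sqrt N)$ deleted, which they call the conjectured PAC-Bayes-kl bound.

A valid bound requires $\Delta$ to be chosen before the data are drawn. In that setting their result is only a lower bound, and their Open Problem 1 asks two questions about it. *First, for which distributions over datasets is it attained? Second, how large is the gap otherwise?*

In Section 3 we replace the lower bound by an exact characterisation, valid for every $N$ and $\delta$ (Theorem 3). The inequality of Foong et al. is the one-point case of our condition. Theorem 4 then answers the first question. In particular, attainment fails in the two numerical examples in their main text that suggested it might hold.

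In Section 4 we answer the second question with matching upper and lower bounds. Theorem 5 gives the worst-case gap with its sharp constant. For $\delta=0.1$ it is asymptotic to about $0.139/\sqrt N$, whereas the gap of the PAC-Bayes-kl bound can be of order $\sqrt{(\log N)/N}$. Theorem 6 treats KL-divergences proportional to $N$. There, for every distribution with a density, every $\Delta$ pays the full $\log\sqrt N$ term to first order.

## 2 Background and Related Work

Let $S\sim D^N$ be an i.i.d. dataset, let the loss take values in $[0,1]$, and fix a prior $P$ and $\delta\in(0,1)$. For a posterior $Q$, write $\overline R_S(Q)$ and $\overline R_D(Q)$ for its empirical and generalisation Gibbs risks. We abbreviate
$$q=\overline R_S(Q),\qquad K=\mathrm{KL}(Q\|P),\qquad L=K+\log\tfrac1\delta,$$
and assume $K<\infty$. Let $\mathcal C$ be the set of proper, convex, lower semicontinuous (l.s.c.) functions on $[0,1]^2$. The symbol $\mathbb E_r$ denotes expectation over $X\sim\mathrm{Bin}(N,r)$. The standard normal density and distribution function are $\phi$ and $\Phi$, with $\overline\Phi=1-\Phi$, and $\xi$ is a standard normal variable.

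**The Generic Theorem.** We study the following result.

**Theorem 1** (Germain et al., 2009; Bégin et al., 2016). *Let $\Delta\in\mathcal C$ and $\mathcal I_\Delta(N)=\sup_{r\in[0,1]}\mathbb E_r e^{N\Delta(X/N,r)}$. With probability at least $1-\delta$, for all $Q$,*
$$\overline R_D(Q)\le\overline p_\Delta(q,K):=\sup\{p\in[0,1]:N\Delta(q,p)\le L+\log\mathcal I_\Delta(N)\}.$$

Catoni's bounds use $C_\beta(q,p)=-\log(1-p+pe^{-\beta})-\beta q$, for which $\mathcal I_{C_\beta}(N)=1$. The PAC-Bayes-kl bound uses the Bernoulli divergence $\mathrm{kl}=\sup_{\beta\in\mathbb R}C_\beta$, for which $\mathcal I_{\mathrm{kl}}(N)\le2\sqrt N$ (Maurer, 2004). The conjectured PAC-Bayes-kl bound is
$$\underline p(q,K):=\sup\{p\in[0,1]:N\,\mathrm{kl}(q,p)\le L\}.$$

**Theorem 2** (Foong et al., 2021, Theorem 4 and Corollary 3). *For all $\Delta\in\mathcal C$ and all $(q,K)$, $\overline p_\Delta\ge\underline p=\inf_{\beta>0}\overline p_{C_\beta}$. Hence, for every law $\mu$ of $(q,K)$,*
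$$G_N(\mu):=\inf_{\Delta\in\mathcal C}\mathbb E_\mu[\overline p_\Delta]-\mathbb E_\mu[\underline p]\ \ge\ 0.$$

A *learning problem* consists of a loss, a data distribution, a prior and a learning algorithm. It enters the *gap* $G_N$ only through the law $\mu$ that it induces.

**What Is Known About the Gap?** Hellström and Guedj (2024) extend Theorem 2 to unbounded losses, with a Cramér function in place of $\mathrm{kl}$. For bounded losses their lower bound is still $\underline p$. Maurer (2004) shows that $\mathcal I_{\mathrm{kl}}(N)\ge\sqrt N$ for $N\ge2$, but this concerns a single $\Delta$. Rodríguez-Gálvez et al. (2024) make Catoni's bound uniform in $\beta$ at the same order of cost.

Union bounds approach $\underline p$ from outside Theorem 1 (Catoni, 2007, Theorem 1.2.8). In this way Hellström and Guedj replace $2\sqrt N$ by $\pi^2(1+\min\{Nq,K\})^2/3$. For $\delta=0.1$, $q=\frac12$ and $K=0$, their bound exceeds $\underline p$ by about $0.249/\sqrt N$ for large $N$. We know of no published positive lower bound on $G_N$.

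**Ideas from Elsewhere.** The duality in Theorem 3 is modelled on Strassen's (1965) description of the convex order by martingales. The lower bound in Theorem 5 uses two classical tools of decision theory, a local Gaussian limit and a least favourable distribution. Theorem 6 is an analogue of the redundancy expansions of Rissanen (1984) and Clarke and Barron (1990). Its proof exchanges integrals as in Pratt's (1961) formula for the expected length of a confidence interval.

## 3 Characterising the Derivable Bounds at Every Sample Size

Theorem 2 tests a bound on one dataset at a time. To test it on several at once, let $\rho$ be a finitely supported law on $(0,1)^2$ and define
$$V_N(\rho):=\inf\ \mathbb E\big[\mathrm{KL}\big(\mathrm{Law}(X\mid R)\,\|\,\mathrm{Bin}(N,R)\big)\big].$$
The infimum is over finitely valued triples $(Z,X,R)$ with $Z\sim\rho$, $X\in\{0,\dots,N\}$, $R\in[0,1]$ and
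$$\mathbb E[(X/N,R)\mid Z]=Z.$$

**Theorem 3.** *Let $A\subseteq(0,1)\times[0,\infty)$ be nonempty, and let $b\colon A\to(0,1)$ satisfy $b(q,K)>q$. There exists $\Delta\in\mathcal C$ with $\overline p_\Delta\le b$ on $A$ if and only if*
$$\mathbb E[L]\le V_N\big(\mathrm{Law}(q,b(q,K))\big)\tag{1}$$
*for every finitely valued random pair $(q,K)$ in $A$.*

Thus, if $0<q<1$ almost surely, $\inf_\Delta\mathbb E[\overline p_\Delta]$ *equals* the infimum of $\mathbb E[b]$ over Borel functions $b$ with $q<b\le1$ that satisfy (1) on $\{b<1\}$.

**Remark 1.** Choose $R=b$ and, given $Z=(q,b)$, let $X\sim\mathrm{Bin}(N,q)$. Then (1) gives
$$\mathbb E[N\,\mathrm{kl}(q,b)]\ \ge\ \mathbb E[L]+\mathrm{MI}(q;X\mid b),$$
where $\mathrm{MI}$ is conditional mutual information. For deterministic $(q,K)$ the last term vanishes, and we recover $b\ge\underline p$.

We next decide when the gap is zero. Let $\mathcal T=\{(q,p):0<q<p<1\}$. For $z=(q,p)\in\mathcal T$, put
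$$a_1=\frac qp,\qquad a_0=\frac{1-q}{1-p},\qquad \lambda=a_0-a_1=\partial_p\mathrm{kl}(q,p)>0.$$
The tangent plane to $\mathrm{kl}$ at $z$ is
$$T_z(q',p')=q'\log a_1+(1-q')\log a_0+\lambda(p'-p),$$
and $T_z\le\mathrm{kl}$ by convexity.

**Theorem 4.** *Suppose that $0<q<1$ almost surely under $\mu$. Let $\Sigma$ be the support of $(q,\underline p)$ in $\mathcal T$, and let $\Delta_\Sigma=\sup_{z\in\Sigma}T_z$. The following are equivalent:*

1. *$G_N(\mu)=0$.*
2. *$\mathcal I_{\Delta_\Sigma}(N)\le1$.*
3. *Some $\Delta\in\mathcal C$ satisfies $\overline p_\Delta=\underline p$ almost surely.*

*If they hold, then for all $z,z'\in\Sigma$ and $j\in\{0,1\}$, with primes marking the quantities at $z'$,*
$$\lambda(p'-p)\le\log(a_j'/a_j)\le\lambda'(p'-p).\tag{2}$$

Condition (2) is restrictive. For instance, it forces $q/\underline p$ to increase with $\underline p$, which gives the following.

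**Corollary 1.** *For every $N$ and $\delta$, if $q\in(0,1)$ is almost surely constant and $K$ is not, then $G_N(\mu)>0$.*

**Remark 2.** Figures 2(c) and 2(d) of Foong et al. use $N=30$, $\delta=0.1$ and two-point laws. The gap is positive in both.

- In (c), $(q,K)\in\{(0.02,1),(0.05,2)\}$, so $p\in(0.16,0.17)$ and $p'\in(0.24,0.25)$. Then $\log(a_1'/a_1)>0.47$ while $\lambda'(p'-p)<0.1$.
- In (d), $(q,K)\in\{(0.3,1),(0.4,50)\}$, so $p<0.6$ and $p'>0.9$. Then $a_1'<a_1$ although $p'>p$.

The rest of this section contains the proofs. Call $F\in\mathcal C$ *admissible* if $\mathbb E_re^{F(X/N,r)}\le1$ for all $r$, and put
$$p_F=\sup\{p\in[0,1]:F(q,p)\le L\}.$$
If $\mathcal I_\Delta(N)<\infty$, then $F=N\Delta-\log\mathcal I_\Delta(N)$ is admissible and $p_F=\overline p_\Delta$. Otherwise $\overline p_\Delta=1$, which is also the bound given by $F=0$. Conversely, $\overline p_{F/N}\le p_F$ for admissible $F$. We may therefore optimise over admissible functions.

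**Lemma 1.** *Let $F$ be admissible.*

*(a) For every $r$ and every law $\eta$ of $X$, $\ \mathbb E_{X\sim\eta}F(X/N,r)\le\mathrm{KL}(\eta\|\mathrm{Bin}(N,r))$.*

*(b) $F\le N\,\mathrm{kl}$, and so $p_F\ge\underline p$.*

*(c) For $0\le q<b<1$, we have $p_F\le b$ if and only if $F(q,b)\ge L$.*

*Proof.* Part (a) is the change of measure inequality. Part (b), which is due to Foong et al., follows from (a) with $\eta=\mathrm{Bin}(N,q)$ and Jensen's inequality.

For (c), note that $F(q,q)\le0<L$. If $F(q,b)\ge L$, convexity gives $F(q,p)>L$ for all $p>b$. If $F(q,b)<L$, then $p_F>b$, because $F(q,\cdot)$ is finite, and hence continuous, on $(0,1)$. ∎

*Proof of Theorem 3.* The main step is the identity
$$\sup_{F\text{ admissible}}\mathbb E_{Z\sim\rho}F(Z)=V_N(\rho).\tag{3}$$

**Duality.** For any triple in the definition of $V_N$, Jensen's inequality gives $\mathbb EF(Z)\le\mathbb EF(X/N,R)$. Applying Lemma 1(a) conditionally on $R$ proves "$\le$" in (3).

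For the converse, let $\rho$ have atoms $z_1,\dots,z_m$ with masses $\rho_i$. Identify tuples $\ell=(\ell_1,\dots,\ell_m)$ of affine functions on $\mathbb R^2$ with vectors in $\mathbb R^{3m}$, and set
$$H(\ell)=\sup_r\log\mathbb E_r\exp\big(\max_i\ell_i(X/N,r)\big),\qquad v_\rho=(\rho_i(1,z_i))_{i\le m}.$$
The function $\max_i\ell_i-H(\ell)$ is admissible. So the left side of (3) is at least the convex conjugate $H^*(v_\rho)$.

For $r\in[0,1]$ and a law $\eta$ of $(J,X)\in\{1,\dots,m\}\times\{0,\dots,N\}$, define
$$v(r,\eta)=\big(\mathbb E_\eta[\mathbf 1\{J=i\}(1,X/N,r)]\big)_{i\le m}.$$
Let $\kappa(v)$ be the infimum of $\sum_j\theta_j\mathrm{KL}(\eta_{j,X}\|\mathrm{Bin}(N,r_j))$ over finite convex combinations $v=\sum_j\theta_jv(r_j,\eta_j)$, where $\eta_{j,X}$ is the marginal law of $X$.

The function $\kappa$ is proper and convex. By Carathéodory's theorem, $3m+2$ terms suffice. The infimum is then that of a l.s.c. function on a compact set under a continuous constraint, so $\kappa$ is l.s.c. The Gibbs variational formula gives $\kappa^*=H$, and therefore $H^*=\kappa$.

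A convex combination representing $v_\rho$ defines a triple $(z_J,X,R)$ as in the definition of $V_N(\rho)$. Merging terms with equal $r_j$ cannot raise the cost, by convexity of $\mathrm{KL}$. Hence $\kappa(v_\rho)\ge V_N(\rho)$, which proves (3).

**Necessity.** If $p_F\le b$ on $A$, then $F(q,b)\ge L$ on $A$ by Lemma 1(c). Taking expectations and using (3) gives (1).

**Sufficiency.** Choose a sequence $(z_i,L_i)$ that is dense in $\{((q,b(q,K)),L):(q,K)\in A\}$, allowing repetitions. For each $m$, the set
$$\{(F(z_i))_{i\le m}:F\text{ admissible}\}$$
is convex. Suppose it missed the orthant $\{y:y_i>L_i-1/m\text{ for all }i\}$. Separation would give a probability vector $(\rho_i)$ with $\sup_F\sum_i\rho_iF(z_i)\le\sum_i\rho_iL_i-1/m$, contradicting (1) and (3). So there are admissible $F_m$ with $F_m(z_i)>L_i-1/m$ for $i\le m$.

These convex functions lie below $N\,\mathrm{kl}$ and are bounded below at $z_1$, so they are pointwise bounded on $(0,1)^2$. A subsequence therefore converges locally uniformly there to a finite convex $F$ (Rockafellar, 1970, Theorem 10.9). Extend $F$ to $[0,1]^2$ by its l.s.c. closure. Along the subsequence, convexity gives, for every $y\in[0,1]^2$,
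$$F(y)=\lim_{\theta\downarrow0}F((1-\theta)y+\theta z_1)\le\liminf_mF_m(y).$$
Thus $F$ is admissible. By continuity $F(q,b)\ge L$ on $A$, and Lemma 1(c) gives $p_F\le b$. ∎

*Proof of Theorem 4.* Statement 3 clearly implies statement 1. Since $\Delta_\Sigma=\mathrm{kl}$ on $\Sigma$, statement 2 implies statement 3 by Lemma 1(c).

**A zero gap forces the tangent planes.** Suppose $G_N(\mu)=0$. Since $p_F\ge\underline p$, there are admissible $F_n$ with $p_{F_n}\to\underline p$ almost surely. Fix $(q,K)$ at which this convergence holds, and write $z=(q,\underline p)$ and $z_n=(q,p_{F_n})$. For large $n$, Lemma 1(c) gives $F_n(z_n)\ge L=N\,\mathrm{kl}(z)$. For $y\in[0,1]^2$ and small $\theta>0$, convexity and Lemma 1(b) give
$$(1+\theta)N\,\mathrm{kl}(z)\le\theta F_n(y)+N\,\mathrm{kl}\big(z_n-\theta(y-z_n)\big).$$
Letting $n\to\infty$ and then $\theta\downarrow0$ yields $\liminf_nF_n(y)\ge NT_z(y)$. Such points $z$ are dense in $\Sigma$, and $T_z(y)$ is continuous in $z$. Hence $\liminf_nF_n\ge N\Delta_\Sigma$, so $N\Delta_\Sigma$ is admissible.

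**The pairwise condition.** Assume statement 2. We have $e^{NT_{z'}(X/N,p')}=(a_1')^X(a_0')^{N-X}$, which already has mean one under $\mathbb E_{p'}$. Hence $\Delta_\Sigma(k/N,p')=T_{z'}(k/N,p')$ for every $k$. Taking $k=jN$ gives $T_z(j,p')\le T_{z'}(j,p')$, which is the first inequality in (2). Exchanging $z$ and $z'$ gives the second. ∎

## 4 Determining the Size of the Gap

**The Worst Case.** Let $\Gamma_N(\delta)$ be the supremum of $G_N$ over all learning problems. Put $t=\sqrt{2\log(1/\delta)}$. For $g>0$ and $u\ge0$, define
$$\Lambda(g,u)=e^{u^2/2-g(t+u)}\Big[\Phi(g+u)+\frac{\phi(g+u)}g\Big].$$
Let $\gamma=\gamma_\delta$ be the unique solution of
$$\min_{u\ge0}\Lambda(\gamma,u)=1,\tag{4}$$
which exists by Lemma A.1. From now on $u$ denotes a minimiser in (4), and $s=t+u$. For $g>0$, put $\varepsilon=g/(2\sqrt N)$ and $\beta_j=2(t+ju)/\sqrt N$, and define
$$\Delta_g(q,p)=\max\Big\{C_{\beta_1}(q,p-\varepsilon)+\frac{u^2}{2N},\ \sup_{\beta\ge\beta_2}C_\beta(q,p-\varepsilon)\Big\}.$$
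The formula for $C_\beta$ remains convex when its second argument is negative, so $\Delta_g\in\mathcal C$.

**Theorem 5.**

*(a) Let $\delta\in(0,1)$ and $g>\gamma_\delta$. For all sufficiently large $N$,*
$$\overline p_{\Delta_g}(q,K)\le\underline p(q,K)+\frac g{2\sqrt N}\qquad\text{for all }q\in[0,1],\ K\ge0.$$

*(b) Let $\delta\le1/e$. There is a law $\mu^*$, independent of $N$ and induced by a learning problem for every $N$, such that $\liminf_N2\sqrt N\,G_N(\mu^*)\ge\gamma_\delta$.*

*Consequently, for $\delta\le1/e$,*
$$\Gamma_N(\delta)=\frac{\gamma_\delta+o(1)}{2\sqrt N}.$$

**Remark 3.** Solving (4) numerically gives $\gamma_{0.1}\approx0.277$. For $\delta>1/e$, adding a constant to $K$ reproduces the case $\delta=1/e$, so $\Gamma_N(\delta)=\Theta(N^{-1/2})$ for every $\delta$. At any given $N$, the proof shows that the inequality in (a) holds as soon as $\mathcal I_{\Delta_g}(N)\le1$. Checking this is a one-dimensional maximisation.

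**Distributions with a Density.** Now let $L=N\alpha$, where $(q,\alpha)$ has a fixed density $f$ and $\alpha\ge\alpha_0>0$ almost surely. For large $N$, the resulting law $\mu_N$ is induced by a learning problem (Lemma A.2). Here $\underline p$ does not depend on $N$. Define
$$W=\frac{\underline p(1-\underline p)}{\underline p-q},\qquad j_N(q)=\sqrt{\frac N{2\pi q(1-q)}},$$
$$h(q,r)=f(q,\mathrm{kl}(q,r))\,\mathbf 1_{\mathcal T}(q,r),\qquad \overline h(r)=\int_0^1h(q,r)\,dq.$$
Since $W=1/\partial_p\mathrm{kl}(q,\underline p)$, a change of variables gives $\iint h=\mathbb E[W]$. This is finite, because $\mathrm{kl}(q,p)\le(p-q)^2/(p(1-p))$ implies $W\le1/(2\sqrt{\alpha_0})$.

**Theorem 6.**

*(a) For every such density,*
$$G_N(\mu_N)=(\mathbb E[W]+o(1))\frac{\log N}{2N},$$
*and $\Delta=\mathrm{kl}$ achieves this.*

*(b) If $f$ is Lipschitz and has compact support in $(0,1)\times(0,\infty)$, then*
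$$G_N(\mu_N)=\frac1N\iint_{\{h>0\}}h(q,r)\log\frac{j_N(q)\,\overline h(r)}{h(q,r)}\,dq\,dr+o(1/N).$$

We close the section with the proofs of both theorems.

*Proof of Theorem 5.* The first three steps prove (a), and the last proves (b).

**The pointwise guarantee.** Suppose $\mathcal I_{\Delta_g}(N)\le1$. Write $\alpha=L/N$ and $p=\underline p$. We may assume $p+\varepsilon<1$. By Lemma 1(c), it suffices to show that $\Delta_g(q,p+\varepsilon)\ge\alpha$.

If $q=0$, this holds because $C_\beta(0,p)\to\alpha$ as $\beta\to\infty$. If $q>0$, the map $\beta\mapsto C_\beta(q,p)$ has maximum $\alpha$ at some $\beta^*>0$, and its second derivative is at least $-\frac14$. Hence
$$C_\beta(q,p)\ge\alpha-(\beta-\beta^*)^2/8.$$
Taking $\beta=0$ gives $\beta^*\ge\sqrt{8\alpha}\ge\beta_0$. If $\beta^*\ge\beta_2$, the second term in $\Delta_g$ equals $\alpha$. Otherwise $|\beta_1-\beta^*|\le2u/\sqrt N$, and the first term is at least $\alpha$.

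**An upper bound on $\mathcal I_{\Delta_g}(N)$.** Fix $r$ and put $r_\beta=re^{-\beta}/(1-r+re^{-\beta})$. Then $M_\beta=e^{NC_\beta(X/N,r)}$ is the likelihood ratio of $\mathrm{Bin}(N,r_\beta)$ to $\mathrm{Bin}(N,r)$, and
$$\partial_\beta\log M_\beta=Nr_\beta-X=:\tfrac{\sqrt N}2Y_\beta,\qquad\partial_\beta^2\log M_\beta=-Nr_\beta(1-r_\beta)\ge-\tfrac N4.$$
Let $c(\beta)=N\log(1+\varepsilon(1-e^{-\beta}))$ and $U_\beta=M_\beta e^{-c(\beta)}$. The definition of $C_\beta$ gives $e^{NC_\beta(X/N,r-\varepsilon)}\le U_\beta$. Taylor's formula at $\beta_2$ gives
$$e^{u^2/2}U_{\beta_1}\ge U_{\beta_2}\,e^{c(\beta_2)-c(\beta_1)-uY_{\beta_2}}.$$
Also $\sup_{\beta\ge\beta_2}U_\beta\le U_{\beta_2}+\int_{\beta_2}^\infty(\partial_\beta U_\beta)_+\,d\beta$. We use $\max\{a,b\}=a+(b-a)_+$, take expectations and change measure to obtain
$$\begin{aligned}\mathbb E_re^{N\Delta_g(X/N,r)}\le{}&e^{u^2/2-c(\beta_1)}+e^{-c(\beta_2)}\,\mathbb E_{r_{\beta_2}}\big(1-e^{c(\beta_2)-c(\beta_1)-uY_{\beta_2}}\big)_+\\&+\int_{\beta_2}^\infty e^{-c(\beta)}\,\mathbb E_{r_\beta}\big(\tfrac{\sqrt N}2Y_\beta-c'(\beta)\big)_+\,d\beta.\end{aligned}\tag{5}$$

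**Passing to the limit.** Let $r$ depend arbitrarily on $N$. We have $\mathbb E_{r_\beta}(Nr_\beta-X)_+\le Nr_\beta(1-r_\beta)=-N\partial_\beta r_\beta$. So the range $\beta\ge1$ contributes at most $Ne^{-c(1)}$ to (5), and this tends to zero.

On $\beta\le1$, substitute $\beta=2\tau/\sqrt N$. The integrand in $\tau$ is
$$e^{-c(\beta)}\,\mathbb E_{r_\beta}\big(Y_\beta-2c'(\beta)/\sqrt N\big)_+.$$
Once $\varepsilon\le1$, it is at most $e^{-g\tau/4}$, because $c(\beta)\ge N\varepsilon\beta/4$ and $\mathbb E_{r_\beta}Y_\beta^2\le1$. For fixed $\tau$, we have $c(\beta)\to g\tau$ and $2c'(\beta)/\sqrt N\to g$.

By the central limit theorem, every subsequential limit in law of $Y_\beta$ under $\mathbb E_{r_\beta}$ is $\sigma\xi$ for some $\sigma\in[0,1]$. The functions $y\mapsto(y-g)_+$ and $y\mapsto(1-e^{-u(y-g)})_+$ are Lipschitz, so their expectations converge along such subsequences. They are nondecreasing and vanish for $y\le0$, so the limits are largest when $\sigma=1$. The reverse Fatou lemma now gives
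$$\limsup_N\mathcal I_{\Delta_g}(N)\le e^{u^2/2-gs}+e^{-g(s+u)}\Big[\mathbb E\big(1-e^{-u(\xi-g)}\big)_++\tfrac1g\mathbb E(\xi-g)_+\Big].$$
The bracket equals $\phi(g)/g-e^{gu+u^2/2}\,\overline\Phi(g+u)$, so the right side is $\Lambda(g,u)$. By Lemma A.1, $\Lambda(g,u)<\Lambda(\gamma,u)=1$. This proves (a).

**The lower bound.** Under $\mu^*$, let $q=\frac12$ and let $L$ have law proportional to the measure $\nu$ of Lemma A.3. By Lemma A.2, this is induced by a learning problem. Here $\underline p=\frac12(1+\sqrt{1-e^{-2L/N}})$, so $2\sqrt N(\underline p-\frac12)\to\sqrt{2L}$.

Take admissible $F_N$ within $1/N$ of the infimum defining $G_N(\mu^*)$, and pass to a subsequence realising the lower limit in (b). The convex functions
$$\widetilde F_N(x,y)=F_N\Big(\frac12+\frac y{2\sqrt N},\ \frac12+\frac{x+y}{2\sqrt N}\Big)$$
satisfy $\widetilde F_N(x,y)\le x^2/2+o(1)$ locally uniformly, by Lemma 1(b).

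Suppose first that $\widetilde F_N(0,0)\to-\infty$ along a further subsequence. Convexity then gives $\widetilde F_N(x,0)\to-\infty$ for all $x$. So $\sqrt N(p_{F_N}-\underline p)\to\infty$ for every $L$, and Fatou's lemma proves (b).

Otherwise the $\widetilde F_N$ are pointwise bounded, and a subsequence converges locally uniformly to a finite convex function bounded by $x^2/2$. A convex function that is bounded above on a line is constant on it. So the limit is a function $F_\infty(x)$ of $x$ alone. Admissibility at $r=\frac12$ reads
$$\mathbb E_{1/2}\,e^{\widetilde F_N(Y,-Y)}\le1,\qquad Y=(N-2X)/\sqrt N.$$
The central limit theorem and Fatou's lemma give $\mathbb Ee^{F_\infty(\xi)}\le1$.

Put $x(L)=\sup\{x:F_\infty(x)\le L\}$. As $F_\infty(0)<L$, this also equals $\sup\{x:F_\infty(x)<L\}$. Therefore $\liminf2\sqrt N(p_{F_N}-\frac12)\ge x(L)$. Since $p_{F_N}\ge\underline p$, Fatou's lemma and Lemma A.3 give
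$$\liminf_N2\sqrt N\,G_N(\mu^*)\ge\mathbb E\big[x(L)-\sqrt{2L}\big]\ge\gamma.\qquad∎$$

*Proof of Theorem 6.* For admissible $F$, let $\omega=N\,\mathrm{kl}-F\ge0$ on $(0,1)^2$. If $r>q$ and $F(q,r)\le N\alpha<N\,\mathrm{kl}(q,r)$, then $\underline p<r\le p_F$. Tonelli's theorem therefore gives
$$\mathbb E[p_F-\underline p]\ge\iint_{\mathcal T}\int_{\mathrm{kl}(q,r)-\omega(q,r)/N}^{\mathrm{kl}(q,r)}f(q,a)\,da\,dq\,dr.\tag{6}$$
By Lemma B.1, for every compact interval $J\subset(0,1)$,
$$\int_Jj_N(q)e^{-\omega(q,r)}\,dq\le1+o(1)\qquad\text{uniformly in }r\text{ and }F.\tag{7}$$

**The leading term.** Fix $\theta\in(0,\frac12)$ and any sequence of admissible functions. By (7), the area of $\{\omega\le\theta\log N\}$ tends to zero. By Lebesgue's differentiation theorem, for almost every $(q,r)\in\mathcal T$, the average of $f(q,\cdot)$ over $[\mathrm{kl}(q,r)-\theta(\log N)/N,\ \mathrm{kl}(q,r)]$ tends to $h(q,r)$. Applying Fatou's lemma for convergence in measure to (6) gives
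$$\liminf_N\frac N{\log N}G_N(\mu_N)\ge\theta\iint h=\theta\,\mathbb E[W].$$
Now let $\theta\uparrow\frac12$. Conversely, convexity of $\mathrm{kl}(q,\cdot)$ gives $\overline p_{\mathrm{kl}}-\underline p\le W\log(2\sqrt N)/N$. This proves (a).

**The lower bound in (b).** Let $J$ contain the $q$-projection of the support of $f$. Both (6) and (7) remain true with $\omega$ replaced by $\widetilde\omega=\min\{\omega,\log N\}$. Since $f$ is Lipschitz, (6) gives
$$N\,\mathbb E[p_F-\underline p]\ge\iint h\widetilde\omega-O\big((\log N)^2/N\big).$$
For each $r$, the log-sum inequality and (7) give
$$\int h\widetilde\omega\,dq\ge\int h\log\frac{j_N\overline h}h\,dq-\overline h(r)\log(1+o(1)).$$
Integrating over $r$ proves the lower bound.

**The upper bound in (b).** The function $h$ is continuous, with compact support $\Sigma\subset\mathcal T$. For $\eta>0$, define
$$\psi(q,r)=\frac{h(q,r)+\eta}{\overline h(r)+\eta},\qquad c_N(q,r)=\log\frac{j_N(q)}{\psi(q,r)},\qquad\Delta=\sup_{z\in\Sigma}\Big[T_z-\frac{c_N(z)}N\Big].$$
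The function $\psi$ is continuous on $[0,1]^2$, and $\int_0^1\psi(q,r)\,dq=1$ for every $r$. We claim that $\limsup_N\mathcal I_\Delta(N)\le1$.

For $y=(q',p')$, let
$$B(y,z)=\mathrm{kl}(y)-T_z(y)=d(q',a_1p')+d(1-q',a_0(1-p')),$$
where $d(a,b)=a\log(a/b)-a+b$. The function $B$ is l.s.c. on $[0,1]^2\times\Sigma$ and vanishes only when $y=z$. So for each $\zeta>0$ it has a positive lower bound on $\{|y-z|\ge\zeta\}$. With $w_N$ as in Lemma B.1,
$$\mathbb E_re^{N\Delta(X/N,r)}\le\sum_{k=0}^Nw_N(k/N)\sup_{z\in\Sigma}e^{-NB((k/N,r),z)-c_N(z)}.$$
Points $z$ at distance at least $\zeta$ from $(k/N,r)$ contribute an exponentially small total, since $w_N(k/N)\le1$. For the remaining points and small $\zeta$, the value $k/N$ stays in a compact subset of $(0,1)$, where $Nw_N/j_N\to1$ uniformly. By uniform continuity, their contribution is at most
$$(1+o(1))\Big(\frac1N\sum_k\psi(k/N,r)+e_\zeta\Big),$$
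uniformly in $r$, where $e_\zeta\to0$ as $\zeta\to0$. The Riemann sum tends to one uniformly in $r$. This proves the claim.

At $z=(q,\underline p)\in\Sigma$, we have $NT_z(q,p)=L+N(p-\underline p)/W$. Hence
$$N(\overline p_\Delta-\underline p)\le W\big(c_N(z)+\log\mathcal I_\Delta(N)\big).$$
Taking expectations gives
$$NG_N(\mu_N)\le\iint hc_N+o(1)\le\iint h\log\frac{j_N(\overline h+\eta)}h+o(1).$$
Finally, $\int\overline h\log(1+\eta/\overline h)\,dr\le\eta$, and $\eta$ was arbitrary. ∎

## 5 Conclusions, Open Problems, and Limitations

The conjectured PAC-Bayes-kl bound is the limit of the generic theorem exactly when the tangent-plane condition of Theorem 4 holds. In general the limit is described by Theorem 3. Choosing $\Delta$ before seeing the data costs $\Theta(N^{-1/2})$ in the worst case, and $\Theta((\log N)/N)$ under a fixed density. Theorems 5 and 6 give the constants. One range of confidence levels remains.

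**Open Problem 1.** Does $2\sqrt N\,\Gamma_N(\delta)\to\gamma_\delta$ also hold for $\delta>1/e$? In this range we have shown only that the limit points lie in $[\gamma_{1/e},\gamma_\delta]$.

**Limitations.** Theorems 3 and 4 hold at every sample size, but assume $0<q<1$. Theorems 5 and 6 are asymptotic, and we have not quantified their remainders. Our lower bounds concern Theorem 1 only. They do not restrict bounds proved by other methods, and so do not address the second open problem of Foong et al., on the binomial tail bound.

## A Lemmas for Theorem 5

**Lemma A.1.** *The function $\Lambda$ is strictly decreasing in $g$, and (4) has a unique solution $\gamma$. Every minimiser $u$ in (4) satisfies $u>\frac12$ and*
$$u-\gamma=\phi(\gamma+u)/\Phi(\gamma+u).\tag{8}$$

*Proof.* The exponential factor in $\Lambda$ decreases in $g$, and the bracket has $g$-derivative $-(u/g+1/g^2)\phi(g+u)<0$. Also $\Lambda\to\infty$ as $u\to\infty$, locally uniformly in $g$. So $\min_u\Lambda(g,u)$ is attained, continuous and strictly decreasing.

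This minimum tends to zero as $g\to\infty$, as $u=0$ shows. It tends to infinity as $g\to0$, since $\Lambda\ge e^{u^2/2-t-u}(\frac12+\phi(1+u)/g)$ for $g\le1$. This gives existence and uniqueness.

Next,
$$\partial_u\Lambda=e^{u^2/2-g(t+u)}\big[(u-g)\Phi(g+u)-\phi(g+u)\big],$$
which is negative at $u=0$. So minimisers are interior and satisfy (8).

The function $w+\phi(w)/\Phi(w)$ is increasing, because its derivative is $\mathrm{Var}(\xi\mid\xi\le w)$. Hence (8) gives $u\ge\phi(u)/\Phi(u)$. The right side is decreasing on $[0,\infty)$ and equals $0.509\ldots$ at $\frac12$. Therefore $u>\frac12$. ∎

**Lemma A.2.** *For every $N$, every law of $(q,K)$ with $K\ge\mathrm{kl}(q,\frac12)$ almost surely is induced by a learning problem with the zero-one loss.*

*Proof.* Let the inputs be uniform on $[0,1]$, and let all labels be $0$. For $(j,v)\in\{0,1\}\times[0,1]$, take the classifier that predicts $j$ everywhere except at $v$. Let the prior be uniform.

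The algorithm generates $(q,K)$ with the required law as a measurable function of the first input. Under its posterior, $j\sim\mathrm{Bernoulli}(q)$ and, independently, $v$ is uniform on $[0,e^{\mathrm{kl}(q,1/2)-K}]$. The empirical Gibbs risk is $q$, and the KL-divergence is $K$. ∎

We now define the least favourable distribution. Put $L_0=t^2/2=\log(1/\delta)$ and $L_1=(t+2u)^2/2=L_0+2us$, and let
$$x^*(L)=\begin{cases}\gamma+t+(L-L_0)/s,&L\le L_1,\\ \gamma+\sqrt{2L},&L\ge L_1,\end{cases}\qquad n(L)=e^L\phi(x^*(L)).$$
Let $\nu$ have an atom of mass $m_0=\int_{-\infty}^{L_1}n(L)\,dL$ at $L_0$, and density $n(L)=\phi(\gamma)e^{-\gamma\sqrt{2L}}$ on $(L_1,\infty)$. It has finite mass and finite first moment.

**Lemma A.3.** *Let $\delta\le1/e$. Let $F\colon\mathbb R\to\mathbb R$ be convex, with $F(x)\le x^2/2$ and $\mathbb Ee^{F(\xi)}\le1$. Put $x(L)=\sup\{x:F(x)\le L\}$. Then*
$$\int\big(x(L)-\sqrt{2L}-\gamma\big)\,d\nu(L)\ge0.$$

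*Proof.* On the support of $\nu$, the integrand is $x-x^*$. We have $x(L)\ge\sqrt{2L}$, and we may assume that $x_0:=x(L_0)$ is finite. For $a\in\mathbb R$ and $v>0$, define
$$\mathcal A(a,v)=\int_{-\infty}^{L_1}e^L\,\overline\Phi\big(a+v(L-L_0)\big)\,dL.$$
We repeatedly use the substitution $y=a+v(L-L_0)$. It turns the weight $e^L\phi(y)\,dL$ on $L\le L_1$ into a multiple of the $\mathcal N(1/v,1)$ density restricted to $y\le a+2usv$.

**The candidate.** Let $F^\circ$ be the inverse function of $x^*$. Integrating separately over its linear and quadratic parts gives
$$\mathbb Ee^{F^\circ(\xi)}=e^{u^2/2-\gamma s}\Phi(\gamma+u)+e^{-\gamma(s+u)}\phi(\gamma)/\gamma=\Lambda(\gamma,u)=1.$$
By the layer-cake formula, this says
$$1=\mathcal A(t+\gamma,1/s)+\int_{L_1}^\infty e^L\,\overline\Phi(x^*(L))\,dL.\tag{9}$$
At $(a,v)=(t+\gamma,1/s)$, the truncated normal above has mean $s-\phi(\gamma+u)/\Phi(\gamma+u)$. By (8), this equals $t+\gamma=a$. Hence
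$$\nabla\mathcal A(t+\gamma,1/s)=(-m_0,0).\tag{10}$$

**Reduction to a convex domain.** We have $F(x_0)=L_0>F(0)$ and $x_0\ge t$, so $F$ has a positive subgradient $1/v$ at $x_0$. Then $F(y)>L$ whenever $y>x_0+v(L-L_0)$. The layer-cake formula gives
$$1\ge\mathcal A(x_0,v)+\int_{L_1}^\infty e^L\,\overline\Phi(x(L))\,dL.\tag{11}$$
Moreover, $x_0+2usv\ge x(L_1)\ge t+2u\ge t+1$.

For $v\ge1/t$, the truncated normal has mean less than $1/v\le t\le x_0$, so $\partial_v\mathcal A(x_0,v)>0$. We may therefore replace $v$ by $\min\{v,1/t\}$ in (11). Since also $x_0+2us/t\ge t+1$, we can assume that $(x_0,v)$ lies in the convex set
$$\Omega=\{(a,v):0<v\le1/t,\ a+2usv\ge t+1\}.$$
This set also contains $(t+\gamma,1/s)$.

**Convexity of $\mathcal A$ on $\Omega$.** Since $\overline\Phi''(y)=y\phi(y)$, each second directional derivative of $\mathcal A$ is a positive multiple of
$$\int_{-\infty}^{a+2usv}y\,\ell(y)^2e^{y/v}\phi(y)\,dy$$
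for some affine $\ell$. The assumption $\delta\le1/e$ gives $1/v\ge t\ge\sqrt2$. Hence $ye^{y/v}\ge ye^{\sqrt2y}$ for all real $y$, and the upper limit is at least $\sqrt2+1$. The integral is therefore at least
$$e\int_{-\infty}^1(\sqrt2+z)\,\ell(\sqrt2+z)^2\phi(z)\,dz.\tag{12}$$
The moments $I_j=\int_{-\infty}^1(\sqrt2+z)z^j\phi(z)\,dz$ are
$$\begin{aligned}I_0&=\sqrt2\,\Phi(1)-\phi(1)>0.94,\\ I_1&=\Phi(1)-(1+\sqrt2)\phi(1)\in(0,0.26),\\ I_2&=\sqrt2\,\Phi(1)-(3+\sqrt2)\phi(1)>0.12.\end{aligned}$$
Thus $I_0I_2>I_1^2$, and (12) is nonnegative.

**Conclusion.** Convexity on $\Omega$ and (10) give
$$\mathcal A(x_0,v)\ge\mathcal A(t+\gamma,1/s)-m_0\big(x_0-x^*(L_0)\big).$$
For $L\ge L_1$, convexity of $\overline\Phi$ on $[0,\infty)$ gives
$$\overline\Phi(x(L))\ge\overline\Phi(x^*(L))-\phi(x^*(L))\big(x(L)-x^*(L)\big).$$
Inserting both inequalities into (11) and using (9) yields $1\ge1-\int(x-x^*)\,d\nu$. ∎

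## B A Kraft Inequality for Theorem 6

For $Nq=k+\theta$ with $k\in\{0,\dots,N-1\}$ and $\theta\in[0,1]$, define
$$w_N(q)=\binom Nk^{1-\theta}\binom N{k+1}^\theta q^{Nq}(1-q)^{N-Nq}.$$
At the grid points, these are the summands of $\mathcal I_{\mathrm{kl}}(N)$ studied by Maurer (2004).

**Lemma B.1.** *For every admissible $F$ and every $r\in(0,1)$,*
$$N\int_0^1w_N(q)\,e^{F(q,r)-N\mathrm{kl}(q,r)}\,dq\le1.$$
*Moreover, $Nw_N/j_N\to1$ uniformly on compact subsets of $(0,1)$.*

*Proof.* Put $b_k=\binom Nkr^k(1-r)^{N-k}e^{F(k/N,r)}$, so that $\sum_kb_k\le1$. By convexity of $F(\cdot,r)$, the integrand is at most
$$b_k^{1-\theta}b_{k+1}^\theta\le(1-\theta)b_k+\theta b_{k+1}.$$
Integrating over $\theta$ and summing over $k$ proves the inequality.

For the limit, let $q$ range over a compact subset of $(0,1)$. There the function $x\mapsto\log\binom Nx$, defined through the gamma function, has second derivative $O(1/N)$ near $x=Nq$. So linear interpolation changes it by $O(1/N)$. Stirling's formula then gives $w_N(q)=(1+o(1))(2\pi Nq(1-q))^{-1/2}$ uniformly. ∎
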